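# A Short Proof That Unions of Two Rectangles in the Plane Are Properly Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider proper on-line learning of unions of two axis-parallel rectangles over the grid $\{0,\dots,n-1\}^2$. Chen and Ameur gave an efficient algorithm that uses $O(\log^2 n)$ equivalence queries. We give a short, self-contained proof of their theorem that needs neither a classification of shapes nor a learner for single rectangles. The proof also yields a better bound: a deterministic algorithm that runs in time polynomial in $\log n$ and uses $O(\log n)$ equivalence queries. This is the query bound that Maass and Turán asked for.

## 1 Introduction

We work in Angluin's model of on-line learning with equivalence queries [1]. A teacher fixes a *target* in a known class $\mathcal C$ of subsets, called *concepts*, of a finite domain. In each round the learner proposes a hypothesis $H$. If $H$ is the target, the teacher answers "YES" and the process ends. Otherwise the teacher returns an arbitrary *counterexample*, a point that lies in exactly one of $H$ and the target. The learner is *proper* if all its hypotheses belong to $\mathcal C$. Queries and running time are counted in the worst case over targets and counterexamples.

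Let $n\ge2$. We write $[i,j]$ for the set of integers $k$ with $i\le k\le j$, which is empty if $i>j$. A *rectangle* is a product of two such intervals. For $t\in[0,n-1]^8$ put

$$C(t)=\big([t_1,t_2]\times[t_3,t_4]\big)\cup\big([t_5,t_6]\times[t_7,t_8]\big).$$

The class to be learned, over the domain $[0,n-1]^2$, is

$$TWO_n^2=\{C(t)\mid t\in[0,n-1]^8\}.$$

Maass and Turán [11] asked whether $O(\log n)$ equivalence queries suffice to learn this class properly. The main theorem of Chen and Ameur [6, Theorem 4.5] gives an efficient proper learner with $O(\log^2n)$ queries, and they asked whether that order is necessary. We prove their theorem with the bound $O(\log n)$, keeping the running time polynomial in $\log n$. Thus the first question has a positive answer and the second a negative one.

The proof rests on one geometric fact. If no union of two rectangles fits a set of positive and negative examples, then none fits some subset of at most 14 of them. This lets the learner choose a proper hypothesis for which every counterexample refutes at least $1/14$ of the remaining candidates.

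Section 2 reviews earlier work and identifies the ideas we borrow. Section 3 proves the geometric fact, and Section 4 gives the algorithm. Section 5 lists open problems.

## 2 Previous Results

Maass and Turán [11] showed that learning one rectangle over $[0,n-1]^2$ requires $\Omega(\log n)$ equivalence queries, even with arbitrary hypotheses. Our query bound is therefore optimal up to a constant factor. Chen and Maass [7] properly learned one box in dimension $d$ with $O(d^2\log n)$ queries, and also studied unions of two rectangles. Maass and Warmuth [12] efficiently learned unions of boxes in constant dimension with a query bound of optimal order, but their hypotheses are not proper.

Chen [5] treated proper learning of $TWO_n^2$ by an extensive case analysis. The proof of Chen and Ameur [6] is the simplest earlier one known to us. It divides the targets into separable, S1-shaped, S2-shaped and X-shaped unions. For each kind it coordinates two copies of the Chen–Maass learner, using restarts and rules for assigning counterexamples to the copies. We retain one elementary observation from that proof, their Lemma 3.1, and prove it again below under the same number.

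Balcázar, Castro, Guijarro and Simon [3], following Angluin's work on approximate fingerprints [2], established a general principle. If every sample inconsistent with a finite class $\mathcal C$ has an inconsistent subsample of size at most $K$, then $O(K\log|\mathcal C|)$ proper queries suffice. The least such $K$ is called the *strong consistency dimension* or *dual Helly number* [4]. Hanneke, Livni and Moran [8] proved a related bound in terms of the Littlestone dimension. These results do not give polynomial running time.

Our Lemma 3.3 and Proposition 4.1 are the argument of [3], a variant of the halving algorithm [9], written out for $K=14$. The efficient version uses a weight argument in the style of Littlestone and Warmuth [10]. It handles many candidates at once by grouping them into blocks, as Maass and Warmuth [12] do. Two-colouring a graph of conflicts is also a standard device. Our contributions are Lemma 3.2 and its efficient use in Theorem 4.2. No proof below relies on a cited result.

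## 3 Structural Properties of $TWO_n^2$

For $S\subseteq[0,n-1]^2$, let $R(S)$ be the smallest rectangle containing $S$, with $R(\emptyset)=\emptyset$. The coordinates of a point $x$ are $x_1$ and $x_2$.

**Lemma 3.1.** *If $y\in R(S)$, then $y\in R(\{u,v\})$ for some $u,v\in S$.*

**Proof.** Consider the four closed quadrants with corner $y$. Two adjacent quadrants form a closed half-plane, which meets $S$ because $y\in R(S)$. So if $S$ misses a quadrant, it meets both neighbours of that quadrant. In every case $S$ meets two opposite quadrants. Take $u$ in one and $v$ in the other. $\square$

Let $P$ and $N$ be disjoint subsets of $[0,n-1]^2$. A concept *fits* a point of $P$ if it contains that point, and *fits* a point of $N$ if it omits that point.

**Lemma 3.2.** *Suppose that for every set of at most 14 points of $P\cup N$, some concept in $TWO_n^2$ fits them all. Then some concept in $TWO_n^2$ fits all of $P\cup N$.*

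**Proof.** Form a graph on $P$ by joining $u$ and $v$ whenever $R(\{u,v\})$ contains a point of $N$. For each edge fix one such point, called its *witness*. There are no loops, since $P\cap N=\emptyset$. By Lemma 3.1,

$$R(S)\cap N=\emptyset\quad\text{for every independent set }S\subseteq P.\tag{1}$$

If the graph is bipartite, with parts $S$ and $S'$, then $R(S)\cup R(S')$ is the required concept. Suppose it is not bipartite, and take a shortest odd cycle. This cycle has no chord, since a chord would give a shorter odd cycle.

*Suppose the cycle has length at most 7.* Its vertices and the witnesses of its edges make up at most 14 points, so some union of two rectangles fits them. Since the cycle is odd, one of the two rectangles contains two consecutive vertices. It then contains the witness of their edge, a contradiction.

*Suppose the cycle has length at least 9.* Consider its first, fourth and seventh edges. As there is no chord, choosing one endpoint from each always gives an independent set. Name these edges $e,e',e''$ in nondecreasing order of the first coordinates of their witnesses, and let $y$ be the witness of $e'$.

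Then $e$ has an endpoint $u$ with $u_1\le y_1$, and $e''$ has an endpoint $v$ with $v_1\ge y_1$. One endpoint of $e'$ has second coordinate at most $y_2$, and the other has second coordinate at least $y_2$. So $e'$ has an endpoint $w$ such that $y_2$ lies weakly between $u_2$ and $w_2$. Hence $y\in R(\{u,v,w\})$, contradicting (1). $\square$

Two sets *agree on* a point if both contain it or both omit it.

**Lemma 3.3.** *Let $C$ be drawn from any probability distribution on $TWO_n^2$. There is an $H\in TWO_n^2$ such that, for every $x\in[0,n-1]^2$,*

$$\Pr[\,C\text{ agrees with }H\text{ on }x\,]\ge\tfrac1{14}.$$

**Proof.** The sets

$$P=\{x\mid \Pr[x\notin C]<\tfrac1{14}\},\qquad N=\{x\mid \Pr[x\in C]<\tfrac1{14}\}$$

are disjoint. By the union bound, $C$ fits any given set of at most 14 points of $P\cup N$ with positive probability. Lemma 3.2 therefore gives an $H\in TWO_n^2$ that contains $P$ and avoids $N$. If $x\in H$, then $x\notin N$, so $\Pr[x\in C]\ge\frac1{14}$. If $x\notin H$, then $x\notin P$, so $\Pr[x\notin C]\ge\frac1{14}$. $\square$

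## 4 Learning $TWO_n^2$ Using Equivalence Queries

If only queries are counted, the result follows at once.

**Proposition 4.1.** *$TWO_n^2$ is properly learnable with at most $112\ln n+1$ equivalence queries.*

**Proof.** In each round, apply Lemma 3.3 to the uniform distribution on the concepts consistent with the counterexamples so far, and propose $H$. Any counterexample eliminates at least $1/14$ of these concepts, and never eliminates the target. After $m$ counterexamples we have $1\le n^8(1-\frac1{14})^m\le n^8e^{-m/14}$, so $m\le112\ln n$. $\square$

To obtain running time polynomial in $\log n$, we run the same argument on a coarse grid, which is refined where counterexamples fall.

**Theorem 4.2.** *There is a deterministic algorithm that properly learns $TWO_n^2$ with at most $504\ln n+1$ equivalence queries, in time polynomial in $\log n$.*

**Proof.** The learner keeps a partition of $[0,n-1]$ into intervals, called *blocks*. A *cell* is a product of two blocks. A *guess* is a tuple $g=(I_1,\dots,I_8)$ of blocks, one for each parameter of the target. Its concept and its weight are

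$$C(g)=C(\min I_1,\max I_2,\dots,\min I_7,\max I_8),\qquad w(g)=\prod_{k=1}^8|I_k|^2 .$$

Each $C(g)$ belongs to $TWO_n^2$ and is a union of cells. The learner also keeps a list $L$ of guesses, whose total weight we denote by $W$. At the start there is a single block, and $L$ consists of the only guess. Each round has three steps.

1. Find a guess $h$, not necessarily in $L$, with the following property: on each cell, the guesses $g\in L$ for which $C(g)$ agrees with $C(h)$ have total weight at least $W/14$. Propose $C(h)$. Stop if the answer is "YES", and otherwise let $x$ be the counterexample.

2. Call a block *hit* if it has at least two elements and contains $x_1$ or $x_2$. Delete from $L$ every guess $g$ that has no hit block and whose concept agrees with $C(h)$ on $x$.

3. Cut each hit block into two intervals, its *halves*, whose sizes differ by at most one. Replace each $g\in L$ that has a hit block by all the guesses obtained from $g$ by choosing a half in each position that holds a hit block.

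*The weight stays at least 1.* Let $C(t)$ be the target. We claim that $L$ always contains a guess $g$ with $t_k\in I_k$ for all $k$. This holds at the start. If such a guess has a hit block, one of its replacements has the same property. If it has none, each $I_k$ is a singleton or avoids both $x_1$ and $x_2$. Moving $t_k$ within $I_k$ then changes no comparison with $x_1$ or $x_2$. So $C(g)$ agrees with the target on $x$, hence disagrees with $C(h)$ there, and $g$ is kept. This proves the claim, and so $W\ge1$.

*Step 1 is always possible.* Suppose there are $s$ blocks. If $s=1$, the only guess works. Otherwise number the blocks $0,\dots,s-1$ from left to right. This identifies the cells with the points of $[0,s-1]^2$, and the concepts of the guesses with the members of $TWO_s^2$. Apply Lemma 3.3 on this grid, drawing $g\in L$ with probability $w(g)/W$.

*The weight falls geometrically.* For every integer $\ell\ge2$,

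$$\lfloor \ell/2\rfloor^2+\lceil \ell/2\rceil^2=\lceil \ell^2/2\rceil\le\tfrac59\,\ell^2 .$$

Hence the replacements of a guess $g$ in Step 3 have total weight at most $\frac59w(g)$. Every guess in $L$ whose concept agrees with $C(h)$ on $x$ is either deleted or replaced, and these guesses weigh at least $W/14$ in total. So the round lowers $W$ by at least $\frac49\cdot\frac W{14}=\frac2{63}W$. Initially $W=n^{16}$. After $m$ counterexamples,

$$1\le W\le n^{16}e^{-2m/63},$$

which gives $m\le504\ln n$.

*The running time is polynomial.* Each round adds at most two blocks, so $s=O(\log n)$ throughout. There are $s^8$ guesses and $s^2$ cells, and all weights are integers at most $n^{16}$. For Step 1, compute for each cell the total weight of the guesses in $L$ whose concepts contain it. Then test every guess $h$ on every cell. This takes $O(s^{10})$ arithmetic operations, which also covers Steps 2 and 3. The whole algorithm uses $O(\log^{11}n)$ operations on integers of $O(\log n)$ bits. $\square$

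## 5 Open Problems

Our algorithm uses exhaustive search on the coarse grid, and we do not claim that it runs faster than the algorithm of [6]. Can $O(\log n)$ proper queries be achieved with a number of arithmetic operations nearly linear in $\log n$?

For unions of $k$ rectangles in the plane, a sample can be fitted exactly when the graph of Lemma 3.2 is $k$-colourable. Our use of odd cycles is specific to $k=2$. For which fixed $k\ge3$ do $O(\log n)$ proper equivalence queries suffice?

Lemma 3.1 is specific to the plane. How many proper equivalence queries are needed for unions of two boxes in a fixed dimension $d\ge3$?
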